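# A Short Proof of Dissipative Sampled-Data Controller Synthesis using a Family of Storage Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short and self-contained proof of a theorem of Spin and Donkers, in which one linear matrix inequality (LMI) yields a sampled-data controller that achieves dissipativity for given quadratic supply functions. Their assumptions are kept: the flow supply is strictly convex in the disturbance, the output weight of the jump supply is nonpositive, and one block of a Hamiltonian matrix exponential is invertible throughout the sampling interval. Exponential stability follows if the output weight of the flow supply is nonpositive too. The proof differentiates one scalar function, evaluates the LMI at one vector and takes a maximum, after which the usual change of controller variables applies. It needs neither the theory of Riccati differential equations nor lifting. Two examples show that the sign condition for stability cannot be omitted and that one misprinted entry of the original LMI has to be corrected.

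## 1 Introduction

A digital controller acts at isolated instants, whereas the plant exchanges energy with its surroundings at all times. A guarantee of passivity or of an $\mathcal H_\infty$ bound must therefore cover the behaviour between samples. Lifting achieves this by means of operators on a function space, which are afterwards reduced to matrices, see, e.g., (Bamieh & Pearson 1992, Heemels et al. 2016). Alternatively, the loop can be viewed as a linear periodic jump-flow (LPJF) system. This leads to Riccati equations with jumps (Sivashankar & Khargonekar 1994) or to differential linear matrix inequalities (Geromel et al. 2019, Holicki & Scherer 2019).

Extending the work of Dreef & Donkers (2021), Spin & Donkers (2023) obtained a single linear matrix inequality (LMI) for dissipativity analysis of LPJF systems, and another for controller synthesis. The latter is their main result. Their proof starts from a differential LMI and solves the associated Riccati equation as a quotient of two matrix functions. One must then show that the denominator is invertible on the whole sampling interval, that the quotient is positive definite, and that its initial value matches a Schur complement of the LMI. For these steps, the proof relies on (Heemels et al. 2013); the facts involved are collected in (Fu & Mazo 2017, Lemma 10). This is the shortest earlier proof known to us.

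In this paper, we prove both theorems, under the original assumptions (Assumption 3.1), without any of these steps. The stored energy at a sampling instant is a maximum of affine functions,

$$\xi^\top P_h\xi=\max_\eta\,(2\eta^\top P_h\xi-\eta^\top P_h\eta).$$

Each affine function can be continued backwards over the interval by inverting only the matrix that is *assumed* to be invertible. The LMI bounds all these continuations after a jump, and their maximum is a storage function. Our statements depart from the printed ones in two places. For stability, we make explicit the condition $R_\mathrm c\preceq0$, which Spin and Donkers impose in the lemma underlying their theorems. We also correct one entry of the synthesis LMI. Section 4 shows that both changes are necessary.

The ingredients have a history. The function in Lemma 3.1 is twice the classical generating function of a Hamiltonian flow, see, e.g., (Guibout & Scheeres 2003), and its coefficients occur in the sweep method (Bryson & Ho 1975). Propagating a terminal cost as a maximum of simpler ones is the max-plus method (McEneaney 2008, Dower & McEneaney 2014), which Dower & Zhang (2015) use to characterize finite escape of Riccati solutions. The change of controller variables is due to Scherer et al. (1997) and Masubuchi et al. (1998). It is also used by Spin and Donkers, and we verify it in full. Our contribution is the direct passage from the LMI to the storage function.

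**Nomenclature.** We write $A\succ0$ and $A\preceq0$ for symmetric matrices that are positive definite and negative semidefinite, respectively. A $\star$ stands for a block determined by symmetry, $(x,y)$ for a stacked column vector and $\|\cdot\|$ for the Euclidean norm. The sampling instants are $t_k=kh$, with $h>0$ and $k=0,1,\dots$. States are left-continuous, and $x(t_k^+)$ is the limit from the right.

## 2 Jump-Flow Formulation

We consider the generalized plant

$$
\begin{aligned}
\dot x^\mathrm p&=A^\mathrm p_\mathrm cx^\mathrm p+B^\mathrm p_\mathrm cw_\mathrm c, &
x^\mathrm p(t_k^+)&=A^\mathrm p_\mathrm dx^\mathrm p(t_k)+B^\mathrm p_\mathrm dw_\mathrm d[k]+B^\mathrm p_\mathrm u\hat u[k],\\
z_\mathrm c&=C^\mathrm p_\mathrm cx^\mathrm p+D^\mathrm p_\mathrm{cc}w_\mathrm c, &
z_\mathrm d[k]&=C^\mathrm p_\mathrm dx^\mathrm p(t_k)+D^\mathrm p_\mathrm{dd}w_\mathrm d[k]+D^\mathrm p_\mathrm{du}\hat u[k],\\
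&& y[k]&=C^\mathrm p_\mathrm yx^\mathrm p(t_k)+D^\mathrm p_\mathrm{yd}w_\mathrm d[k],
\end{aligned}\tag{1}
$$

where the left column applies on $(t_k,t_{k+1}]$. The disturbances are $w_\mathrm c$, which is locally square integrable, and $w_\mathrm d$. The performance outputs are $z_\mathrm c$ and $z_\mathrm d$. The sampled-data plant with generalized hold of (Spin & Donkers 2023) takes this form once the hold state is included in $x^\mathrm p$. We place no structural restriction on the matrices in (1).

The controller has as many states as (1) and is given by

$$
\dot x^\mathrm c=0,\qquad
\begin{bmatrix}x^\mathrm c(t_k^+)\\ \hat u[k]\end{bmatrix}=
\begin{bmatrix}A^\mathrm c&B^\mathrm c\\C^\mathrm c&D^\mathrm c\end{bmatrix}
\begin{bmatrix}x^\mathrm c(t_k)\\y[k]\end{bmatrix}.\tag{2}
$$

Eliminating $\hat u$ and $y$ gives an LPJF system with state $\xi=(x^\mathrm p,x^\mathrm c)\in\mathbb R^n$,

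$$
\begin{aligned}
\dot\xi&=\mathcal A_\mathrm c\xi+\mathcal B_\mathrm cw_\mathrm c,&
\xi(t_k^+)&=\mathcal A_\mathrm d\xi(t_k)+\mathcal B_\mathrm dw_\mathrm d[k],\\
z_\mathrm c&=\mathcal C_\mathrm c\xi+\mathcal D_\mathrm cw_\mathrm c,&
z_\mathrm d[k]&=\mathcal C_\mathrm d\xi(t_k)+\mathcal D_\mathrm dw_\mathrm d[k],
\end{aligned}\tag{3}
$$

whose flow does not involve the controller:

$$
\mathcal A_\mathrm c=\begin{bmatrix}A^\mathrm p_\mathrm c&0\\0&0\end{bmatrix},\quad
\mathcal B_\mathrm c=\begin{bmatrix}B^\mathrm p_\mathrm c\\0\end{bmatrix},\quad
\mathcal C_\mathrm c=\begin{bmatrix}C^\mathrm p_\mathrm c&0\end{bmatrix},\quad
\mathcal D_\mathrm c=D^\mathrm p_\mathrm{cc}.\tag{4}
$$

## 3 Dissipativity & Stability of the Closed Loop

In this section, we first prove the analysis theorem for an arbitrary system (3). We then deduce the synthesis theorem and specialize it to passivity and the $\mathcal H_\infty$ norm. The following is the jump-flow version of the notion of Willems (1972) that Spin and Donkers use.

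**Definition 3.1.** System (3) is *dissipative* for the supply functions $s_\mathrm c$ and $s_\mathrm d$ if some real-valued storage function $S$ satisfies

$$
S(\xi(t''),t'')\le S(\xi(t'),t')+\int_{t'}^{t''}s_\mathrm c(w_\mathrm c,z_\mathrm c)\,\mathrm dt+\sum_{k:\ t'\le t_k<t''}s_\mathrm d(w_\mathrm d[k],z_\mathrm d[k])\tag{5}
$$

for all $0\le t'\le t''$ and all solutions on $[t',t'']$. It is *globally exponentially stable* (GES) if there are $c,\alpha>0$ such that $\|\xi(t)\|\le ce^{-\alpha t}\|\xi(0)\|$ for all $t\ge0$ whenever the disturbances vanish.

### 3.1 Quadratic Supplies and a Family of Storage Functions

The supply functions are

$$
s_i=w_i^\top Q_iw_i+2w_i^\top S_iz_i+z_i^\top R_iz_i,\qquad i\in\{\mathrm c,\mathrm d\},\tag{6}
$$

with $Q_i$ and $R_i$ symmetric. Substituting $z_\mathrm c$ from (3) defines symmetric matrices $M_1,M_2$ and a matrix $M_3$ through

$$
s_\mathrm c=\xi^\top M_1\xi+2\xi^\top M_3w_\mathrm c+w_\mathrm c^\top M_2w_\mathrm c.\tag{7}
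$$

For invertible $M_2$, let

$$
H=\begin{bmatrix}\mathcal A_\mathrm c-\mathcal B_\mathrm cM_2^{-1}M_3^\top&\mathcal B_\mathrm cM_2^{-1}\mathcal B_\mathrm c^\top\\ M_1-M_3M_2^{-1}M_3^\top&-(\mathcal A_\mathrm c-\mathcal B_\mathrm cM_2^{-1}M_3^\top)^\top\end{bmatrix},\qquad
F(\tau)=e^{-H\tau}=\begin{bmatrix}F_{11}(\tau)&F_{12}(\tau)\\F_{21}(\tau)&F_{22}(\tau)\end{bmatrix}.\tag{8}
$$

**Assumption 3.1.** We have $M_2\succ0$, the matrix $F_{11}(\tau)$ is invertible for all $\tau\in[0,h]$, and $R_\mathrm d=-E_\mathrm d^\top\Pi_\mathrm d^{-1}E_\mathrm d$ with $\Pi_\mathrm d\succ0$. The real matrices $\hat A,\hat B,\hat C$ satisfy

$$
\hat A=F_{11}^{-1}(h),\qquad \hat B\hat B^\top=-F_{11}^{-1}(h)F_{12}(h),\qquad \hat C^\top\hat C=F_{21}(h)F_{11}^{-1}(h).\tag{9}
$$

The factors $\hat B$ and $\hat C$ are needed to write down the LMIs. Remark 3.1 shows that they always exist when $R_\mathrm c\preceq0$.

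Given $\xi,\lambda\in\mathbb R^n$ and $\tau\in[0,h]$, we define $q$, $p$ and $\phi$ by

$$
\begin{bmatrix}\xi\\p\end{bmatrix}=F(h-\tau)\begin{bmatrix}q\\\lambda\end{bmatrix},\qquad
\phi(\xi,\lambda,\tau)=p^\top\xi+\lambda^\top q.\tag{10}
$$

Since $F_{11}(h-\tau)$ is invertible, the first block row determines $q$, and the second then gives $p$. Thus $\phi$ is a quadratic form in $(\xi,\lambda)$ whose coefficients are smooth in $\tau$. For each fixed $\lambda$, it is a storage function for the flow.

**Lemma 3.1.** *Under Assumption 3.1,*

$$\phi(\xi,\lambda,h)=2\lambda^\top\xi,\tag{11a}$$

$$\phi(\xi,\lambda,0)=\|\hat C\xi\|^2+2\lambda^\top\hat A\xi+\|\hat B^\top\lambda\|^2.\tag{11b}$$

*Moreover, for constant $\lambda$, every solution of $\dot\xi=\mathcal A_\mathrm c\xi+\mathcal B_\mathrm cw_\mathrm c$ on a subinterval of $[0,h]$ satisfies, almost everywhere,*

$$\tfrac{\mathrm d}{\mathrm d\tau}\phi(\xi(\tau),\lambda,\tau)\le s_\mathrm c.\tag{11c}$$

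**Proof.** Write $F$ for $F(h-\tau)$, and let $\zeta=(\xi,p)$ and $J=\begin{bmatrix}0&-I\\I&0\end{bmatrix}$. From $H^\top J+JH=0$ we get $F^\top JF=J$. Multiplying the first equation of (10) by $F^\top J$ and reading the first block row gives

$$\lambda=F_{11}^\top p-F_{21}^\top\xi.\tag{12}$$

At $\tau=h$, we have $q=\xi$ and $p=\lambda$, which proves (11a). At $\tau=0$, equations (9), (10) and (12) give $q=\hat A\xi+\hat B\hat B^\top\lambda$ and $p=\hat C^\top\hat C\xi+\hat A^\top\lambda$, which proves (11b).

Along a solution, (10) gives $\dot\zeta=H\zeta+(F_{11}\dot q,\,F_{21}\dot q)$. Multiplying by $\zeta^\top J=[\,p^\top\ \ {-\xi^\top}]$ and using (12) yields

$$p^\top\dot\xi-\xi^\top\dot p=\zeta^\top JH\zeta+\lambda^\top\dot q.$$

With $v=M_2^{-1}(\mathcal B_\mathrm c^\top p-M_3^\top\xi)$, the definition of $H$ gives $\zeta^\top JH\zeta=2p^\top\mathcal A_\mathrm c\xi-\xi^\top M_1\xi+v^\top M_2v$. Therefore

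$$
\begin{aligned}
\dot\phi&=p^\top\dot\xi+\xi^\top\dot p+\lambda^\top\dot q=2p^\top\dot\xi-\zeta^\top JH\zeta\\
&=\xi^\top M_1\xi+2(M_3^\top\xi+M_2v)^\top w_\mathrm c-v^\top M_2v\\
&=s_\mathrm c-(w_\mathrm c-v)^\top M_2(w_\mathrm c-v)\ \le\ s_\mathrm c.\qquad\square
\end{aligned}
$$

We can now prove the analysis result (Spin & Donkers 2023, Theorem 3.1).

**Theorem 3.1.** *Let system (3) and the supply functions (6) satisfy Assumption 3.1. Suppose that a symmetric matrix $P_h$ satisfies*

$$
\begin{bmatrix}
P_h&\star&\star&\star&\star&\star\\
S_\mathrm d\mathcal C_\mathrm d&Q_\mathrm d+S_\mathrm d\mathcal D_\mathrm d+\mathcal D_\mathrm d^\top S_\mathrm d^\top&\star&\star&\star&\star\\
E_\mathrm d\mathcal C_\mathrm d&E_\mathrm d\mathcal D_\mathrm d&\Pi_\mathrm d&\star&\star&\star\\
\hat C\mathcal A_\mathrm d&\hat C\mathcal B_\mathrm d&0&I&\star&\star\\
P_h\hat A\mathcal A_\mathrm d&P_h\hat A\mathcal B_\mathrm d&0&0&P_h&\star\\
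0&0&0&0&\hat B^\top P_h&I
\end{bmatrix}\succ0.\tag{13}
$$

*Then (3) is dissipative, with a storage function that is quadratic in $\xi$ and $h$-periodic in $t$. If $R_\mathrm c\preceq0$, this storage function is positive definite and (3) is GES.*

**Proof.** Let $\Psi(\xi,\eta,\tau)=\phi(\xi,P_h\eta,\tau)-\eta^\top P_h\eta$. For arbitrary $\xi$, $w_\mathrm d$ and $\eta$, put $\xi^+=\mathcal A_\mathrm d\xi+\mathcal B_\mathrm dw_\mathrm d$ and $z_\mathrm d=\mathcal C_\mathrm d\xi+\mathcal D_\mathrm dw_\mathrm d$. At the vector

$$\big(\xi,\ w_\mathrm d,\ -\Pi_\mathrm d^{-1}E_\mathrm dz_\mathrm d,\ -\hat C\xi^+,\ -\eta,\ \hat B^\top P_h\eta\big),$$

the quadratic form of (13) takes the value

$$\xi^\top P_h\xi+s_\mathrm d-\|\hat C\xi^+\|^2-2\eta^\top P_h\hat A\xi^++\eta^\top P_h\eta-\|\hat B^\top P_h\eta\|^2.$$

By (11b), the last four terms add up to $-\Psi(\xi^+,\eta,0)$. Hence, with $\varepsilon>0$ the smallest eigenvalue of the matrix in (13),

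$$\Psi(\xi^+,\eta,0)\le\xi^\top P_h\xi+s_\mathrm d-\varepsilon\|\xi\|^2-\varepsilon\|\eta\|^2.\tag{14}$$

Applying (11c) and (14) to the zero solution gives $\Psi(0,\eta,\tau)\le\Psi(0,\eta,0)\le-\varepsilon\|\eta\|^2$. The part of $\Psi$ that is quadratic in $\eta$ is thus negative definite, so

$$W(\xi,\tau)=\max_\eta\Psi(\xi,\eta,\tau)\tag{15}$$

exists for every $\tau\in[0,h]$ and is a quadratic form in $\xi$, smooth in $\tau$. Since $P_h\succ0$, (11a) gives $W(\xi,h)=\xi^\top P_h\xi$.

Now maximize over $\eta$, both in the integrated form of (11c) with $\lambda=P_h\eta$ and in (14). For $0\le\tau'\le\tau''\le h$, this gives

$$W(\xi(\tau''),\tau'')\le W(\xi(\tau'),\tau')+\int_{\tau'}^{\tau''}s_\mathrm c\,\mathrm d\tau\tag{16a}$$

along flows, and

$$W(\xi^+,0)\le W(\xi,h)+s_\mathrm d-\varepsilon\|\xi\|^2\tag{16b}$$

across jumps. Set $S(\xi,0)=W(\xi,h)$ and $S(\xi,t)=W(\xi,t-t_k)$ for $t\in(t_k,t_{k+1}]$. Adding (16a) and (16b) along a solution proves (5).

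Finally, let $R_\mathrm c\preceq0$ and let the disturbances vanish, so that $s_\mathrm c\le0$ and $s_\mathrm d\le0$. Then (16a) gives $W(\xi,\tau)\ge W(e^{\mathcal A_\mathrm c(h-\tau)}\xi,h)>0$ for $\xi\ne0$. Moreover, (16a) and (16b) give

$$\xi(t_{k+1})^\top P_h\xi(t_{k+1})\le\xi(t_k)^\top P_h\xi(t_k)-\varepsilon\|\xi(t_k)\|^2,$$

so $\xi(t_k)$ decays geometrically. Since $\xi(t)=e^{\mathcal A_\mathrm c(t-t_k)}\mathcal A_\mathrm d\xi(t_k)$ on $(t_k,t_{k+1}]$, the system is GES. $\square$

The next two remarks are not used in any proof. They show that the facts on which the Riccati approach depends come out here as by-products.

**Remark 3.1.** The identity $F^\top JF=J$ and its equivalent $FJF^\top=J$ show that $F_{21}F_{11}^{-1}$ and $F_{11}^{-1}F_{12}$ are symmetric. By (10) and (12),

$$\phi=\xi^\top F_{21}F_{11}^{-1}\xi+2\lambda^\top F_{11}^{-1}\xi-\lambda^\top F_{11}^{-1}F_{12}\lambda,$$

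with $F=F(h-\tau)$. Neither this formula nor (11a) and (11c) uses (9). The zero solution gives $\phi(0,\lambda,0)\ge\phi(0,\lambda,h)=0$, so $\hat B$ exists. If $R_\mathrm c\preceq0$, taking $\lambda=0$ and $w_\mathrm c=0$ gives $\phi(\xi,0,0)\ge0$, so $\hat C$ exists.

**Remark 3.2.** The same formula gives $\nabla_\lambda\phi=2q$. The maximizer in (15) therefore satisfies $\eta=q$, so that $\xi=(F_{11}+F_{12}P_h)\eta$ and $W=p^\top\xi$. As $\xi$ is arbitrary, $F_{11}+F_{12}P_h$ is invertible, and

$$W(\xi,\tau)=\xi^\top(F_{21}+F_{22}P_h)(F_{11}+F_{12}P_h)^{-1}\xi.$$

This is exactly the storage function of Spin and Donkers.

### 3.2 Controller Synthesis

By (4), the rows and columns of $H$ that belong to $x^\mathrm c$ vanish in each of its four blocks. Hence $F_{11}=\operatorname{diag}(\bar F_{11},I)$, $F_{12}=\operatorname{diag}(\bar F_{12},0)$ and $F_{21}=\operatorname{diag}(\bar F_{21},0)$, where $\bar F$ is obtained from (8) for the plant alone. Assumption 3.1 therefore does not involve the controller, and we take

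$$
\hat A=\begin{bmatrix}\bar A&0\\0&I\end{bmatrix},\qquad \hat B=\begin{bmatrix}\bar B\\0\end{bmatrix},\qquad \hat C=\begin{bmatrix}\bar C&0\end{bmatrix},\tag{17}
$$

where $\bar A,\bar B,\bar C$ satisfy (9) for $\bar F$. The main result (Spin & Donkers 2023, Theorem 3.2) reads as follows.

**Theorem 3.2.** *Let the plant (1) and the supply functions (6) satisfy Assumption 3.1. Suppose that symmetric matrices $X,Y$ and matrices $\Gamma,\Theta,\Upsilon,\Omega$ satisfy*

$$
\begin{bmatrix}
Y&\star&\star&\star&\star&\star&\star&\star\\
I&X&\star&\star&\star&\star&\star&\star\\
S_\mathrm d\Omega_\mathrm c&S_\mathrm dK_2&Z&\star&\star&\star&\star&\star\\
E_\mathrm d\Omega_\mathrm c&E_\mathrm dK_2&E_\mathrm d\Omega_\mathrm d&\Pi_\mathrm d&\star&\star&\star&\star\\
\bar C\Omega_\mathrm a&\bar CK_1&\bar C\Omega_\mathrm b&0&I&\star&\star&\star\\
L_1&\Gamma&L_2&0&0&Y&\star&\star\\
\bar A\Omega_\mathrm a&\bar AK_1&\bar A\Omega_\mathrm b&0&0&I&X&\star\\
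0&0&0&0&0&\bar B^\top Y&\bar B^\top&I
\end{bmatrix}\succ0,\tag{18}
$$

*where $Z=Q_\mathrm d+S_\mathrm d\Omega_\mathrm d+\Omega_\mathrm d^\top S_\mathrm d^\top$ and*

$$
\begin{gathered}
\begin{bmatrix}\Omega_\mathrm a&\Omega_\mathrm b\\\Omega_\mathrm c&\Omega_\mathrm d\end{bmatrix}
=\begin{bmatrix}A^\mathrm p_\mathrm d&B^\mathrm p_\mathrm d\\C^\mathrm p_\mathrm d&D^\mathrm p_\mathrm{dd}\end{bmatrix}
+\begin{bmatrix}B^\mathrm p_\mathrm u\\D^\mathrm p_\mathrm{du}\end{bmatrix}\Omega\begin{bmatrix}C^\mathrm p_\mathrm y&D^\mathrm p_\mathrm{yd}\end{bmatrix},\qquad
\begin{bmatrix}K_1\\K_2\end{bmatrix}=\begin{bmatrix}A^\mathrm p_\mathrm d&B^\mathrm p_\mathrm u\\C^\mathrm p_\mathrm d&D^\mathrm p_\mathrm{du}\end{bmatrix}\begin{bmatrix}X\\\Upsilon\end{bmatrix},\\
L_1=Y\bar AA^\mathrm p_\mathrm d+\Theta C^\mathrm p_\mathrm y,\qquad L_2=Y\bar AB^\mathrm p_\mathrm d+\Theta D^\mathrm p_\mathrm{yd}.
\end{gathered}\tag{19}
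$$

*Then $I-XY$ is nonsingular. For any square $U,V$ with $UV^\top=I-XY$, the controller (2) with*

$$
\begin{bmatrix}A^\mathrm c&B^\mathrm c\\C^\mathrm c&D^\mathrm c\end{bmatrix}
=\begin{bmatrix}V&Y\bar AB^\mathrm p_\mathrm u\\0&I\end{bmatrix}^{-1}
\begin{bmatrix}\Gamma-Y\bar AA^\mathrm p_\mathrm dX&\Theta\\\Upsilon&\Omega\end{bmatrix}
\begin{bmatrix}U^\top&0\\C^\mathrm p_\mathrm yX&I\end{bmatrix}^{-1}\tag{20}
$$

*makes the closed loop dissipative, with a quadratic, $h$-periodic storage function. If $R_\mathrm c\preceq0$, this storage function is positive definite and the closed loop is GES.*

**Proof.** The leading blocks of (18) give $X\succ0$ and $Y\succ X^{-1}$. Hence $I-XY$, $U$ and $V$ are nonsingular. As in, e.g., (Holicki & Scherer 2019), define $T$ and $P_h$ by

$$
T=\begin{bmatrix}I&X\\0&U^\top\end{bmatrix},\qquad T^\top P_h=\begin{bmatrix}Y&V\\I&0\end{bmatrix},\qquad\text{so that}\qquad T^\top P_hT=\begin{bmatrix}Y&I\\I&X\end{bmatrix}.\tag{21}
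$$

Then $P_h$ is symmetric and $\hat B^\top P_hT=[\,\bar B^\top Y\ \ \bar B^\top]$.

Consider a jump from $\xi=T(a,b)=(a+Xb,\ U^\top b)$. The measurement is $y=C^\mathrm p_\mathrm yXb+e$, with $e=C^\mathrm p_\mathrm ya+D^\mathrm p_\mathrm{yd}w_\mathrm d$. The last factor in (20) thus maps $(x^\mathrm c,y)$ to $(b,e)$, and (2) becomes

$$\hat u=\Upsilon b+\Omega e,\qquad Vx^{\mathrm c+}+Y\bar A(A^\mathrm p_\mathrm dXb+B^\mathrm p_\mathrm u\hat u)=\Gamma b+\Theta e.$$

Combining this with (1) and (19) gives

$$
\begin{aligned}
z_\mathrm d&=\Omega_\mathrm ca+K_2b+\Omega_\mathrm dw_\mathrm d,\\
x^{\mathrm p+}&=\Omega_\mathrm aa+K_1b+\Omega_\mathrm bw_\mathrm d,\\
Y\bar Ax^{\mathrm p+}+Vx^{\mathrm c+}&=L_1a+\Gamma b+L_2w_\mathrm d.
\end{aligned}
$$

These hold for all $a$, $b$ and $w_\mathrm d$. By (17) and (21), they imply

$$
\begin{gathered}
\begin{bmatrix}\mathcal C_\mathrm dT&\mathcal D_\mathrm d\end{bmatrix}=\begin{bmatrix}\Omega_\mathrm c&K_2&\Omega_\mathrm d\end{bmatrix},\qquad
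\hat C\begin{bmatrix}\mathcal A_\mathrm dT&\mathcal B_\mathrm d\end{bmatrix}=\bar C\begin{bmatrix}\Omega_\mathrm a&K_1&\Omega_\mathrm b\end{bmatrix},\\
T^\top P_h\hat A\begin{bmatrix}\mathcal A_\mathrm dT&\mathcal B_\mathrm d\end{bmatrix}=\begin{bmatrix}L_1&\Gamma&L_2\\\bar A\Omega_\mathrm a&\bar AK_1&\bar A\Omega_\mathrm b\end{bmatrix}.
\end{gathered}
$$

Congruence by the nonsingular matrix $\operatorname{diag}(T,I,I,I,T,I)$ therefore takes the matrix in (13) to the matrix in (18). Hence (13) holds, and Theorem 3.1 applies. $\square$

### 3.3 Special Cases: Passivity and $\mathcal H_\infty$ Performance

For passivity, take $Q_i=0$ and $S_i=I$ for $i\in\{\mathrm c,\mathrm d\}$, together with $R_\mathrm c=0$, $E_\mathrm d=0$ and $\Pi_\mathrm d=I$. The condition $M_2\succ0$ becomes $\mathcal D_\mathrm c+\mathcal D_\mathrm c^\top\succ0$. Under the hypotheses of Theorem 3.2, the closed loop is GES and passive with a positive definite storage function.

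For an $\mathcal H_\infty$ bound $\gamma>0$, take $Q_i=\gamma I$, $S_i=0$, $R_\mathrm c=-\gamma^{-1}I$, $E_\mathrm d=I$ and $\Pi_\mathrm d=\gamma I$. The condition $M_2\succ0$ becomes $\gamma^2I-\mathcal D_\mathrm c^\top\mathcal D_\mathrm c\succ0$. Under the hypotheses of Theorem 3.2, the closed loop is GES, and the storage function is nonnegative and vanishes at the origin. For $\xi(0)=0$, inequality (5) then gives

$$\|z_\mathrm c\|_{\mathcal L_2}^2+\|z_\mathrm d\|_{\ell_2}^2\le\gamma^2\big(\|w_\mathrm c\|_{\mathcal L_2}^2+\|w_\mathrm d\|_{\ell_2}^2\big).$$

## 4 Examples on the Statement of the Theorem

In this section, we use two scalar plants (1) to justify the differences between Theorem 3.2 and its original wording. Plant matrices and decision variables that are not mentioned are zero.

### 4.1 The Sign Condition for Stability

The condition $R_\mathrm c\preceq0$ appears in Lemma 3.1 of (Spin & Donkers 2023), but is not repeated in their theorems. We did not need it for dissipativity. To see that it cannot be omitted for stability, take

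$$\dot x^\mathrm p=x^\mathrm p+w_\mathrm c,\qquad z_\mathrm c=2x^\mathrm p+w_\mathrm c,\qquad x^\mathrm p(t_k^+)=x^\mathrm p(t_k),$$

with $s_\mathrm c=z_\mathrm c^2$, $s_\mathrm d=w_\mathrm d^2$, $E_\mathrm d=0$ and $\Pi_\mathrm d=1$. Then $\bar F_{11}(\tau)=e^\tau$, $\bar A=e^{-h}$, $\bar B^2=(1-e^{-2h})/2$ and $\bar C=0$. For $X=1$, $Y=3/2$ and $\Gamma=e^{-h}$, Schur complements reduce (18) to

$$\bar B^2\begin{bmatrix}3/4&1/2\\1/2&1\end{bmatrix}\succ0,$$

which is true. Yet the undisturbed plant state grows as $e^t$ under every controller.

### 4.2 The Corrected Entry

Block $(6,3)$ of (18) is printed as $YL_2$ in (Spin & Donkers 2023), whereas the congruence produces $L_2$. To see that this matters, take $D^\mathrm p_\mathrm{du}=D^\mathrm p_\mathrm{yd}=1$, $s_\mathrm c=w_\mathrm c^2$, $s_\mathrm d=w_\mathrm d^2-z_\mathrm d^2$ and $E_\mathrm d=\Pi_\mathrm d=1$. Then $\bar A=1$ and $\bar B=\bar C=0$. For $X=8$, $Y=1/4$, $\Theta=1$ and $\Upsilon=3/2$, the matrix with the entry $YL_2$ is, up to a permutation, the direct sum of an identity matrix and

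$$\begin{bmatrix}1/4&1&0\\1&8&3/2\\0&3/2&1\end{bmatrix}\succ0,\qquad\begin{bmatrix}1&1/4&0\\1/4&1/4&1\\0&1&8\end{bmatrix}\succ0.$$

With $U=1$ and $V=-1$, the controller (20) gives $x^\mathrm c(t_k^+)=-w_\mathrm d[k]$ and $z_\mathrm d[k]=\tfrac32x^\mathrm c(t_k)$. The disturbance $w_\mathrm c=0$, $w_\mathrm d[0]=r$, $w_\mathrm d[1]=0$ takes $\xi(0)=0$ to $\xi(2h)=0$ with total supply $-\tfrac54r^2$. As $r$ is arbitrary, no storage function satisfies (5).

## 5 Conclusion

In this paper, we have proved the analysis and synthesis theorems of Spin and Donkers under their assumptions, with one misprint corrected and with $R_\mathrm c\preceq0$ stated explicitly for stability. One differentiation gives a family of storage functions for the flow, and one evaluation of the LMI bounds the whole family across a jump. The zero solution shows that the family has a finite maximum, and this replaces the existence and positivity analysis of the Riccati differential equation.
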